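\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{prob}[dfn]{Problem}

\numberwithin{equation}{section}

\begin{document}

\title{Uniqueness of the Maximizer in A Non-Convex Geometric Optimization Problem: A Short Proof With Application to Optical Wireless Power Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the maximization of a sum of negative powers of the distances from given points in a plane to a point moving in a parallel plane. The sum models the power that a receiver collects from an array of light emitting diodes. Nguyen and Matsue proved that the global maximizer is unique when the two planes are far enough apart. We deduce their theorem from one elementary estimate: every maximizer is a fixed point of a weighted average of the given points, and this average moves more slowly than the receiver does. No localization of maximizers, Hessian matrix or concavity is needed. As a supplement, a refinement of the estimate gives the best bound on the inter-plane distance in terms of the diameter of the array.
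\end{abstract}

\section{Introduction}

In optical wireless power transfer (OWPT), energy is carried by light from a transmitter to a solar cell. When the transmitter is an array of light emitting diodes (LEDs), the best position of the cell depends on its distance $h$ from the array. Close to the array, several positions can be equally good. Nguyen and Matsue \cite[Theorem 3.1]{NM} proved that, for every arrangement of the LEDs, there is exactly one best position once $h$ is large.

Their proof has two stages. The maximizers are first confined to a rectangle. The cost function is then shown to be strictly concave there, by estimating the trace of its Hessian matrix, expanding the determinant over pairs of LEDs, and using finite covers to make the estimates uniform.

The simplest earlier argument that we know is due to Sakata \cite[Proposition 2.2, Lemmas 4.2 and 4.3, Corollary 4.4]{Sakata}. It was written for the solid angle subtended by a planar body, but it carries over to the sums in \cite{NM}. It has the same two stages in a shorter form. Nearest-point projection confines the maximizers to the convex hull, and the second directional derivative is then computed and shown to be negative on the hull. A proof by concavity of the cost function cannot skip the first stage, because a positive non-constant function is never concave on the whole plane.

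The present note works instead with a weighted average of the given points, which can be controlled on the whole plane at once. This average is classical. It appears in Weiszfeld's method for the Fermat--Weber problem \cite{Weiszfeld}, and in statistics it is called the {\it mean shift} map \cite{FH,Cheng}. It is well known that its fixed points are the critical points of the cost function. Pal \cite{Pal} proved that its iterates converge at large bandwidth (here, large $h$) for a class of kernels containing ours, by showing that the Hessian matrix is nonsingular at critical points. For Gaussian mixtures, contraction on balls is used in \cite[Appendix A.5]{GM} to obtain one mode in each ball, and a covariance formula for the derivative of the map and a sharp diameter condition for unimodality can be found in \cite[Eq.~(5), Proposition 4.5]{Boz}. Thus neither the map nor the use of a contraction originates here. What this note adds is the following.
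\begin{itemize}
\item We prove the theorem of Nguyen and Matsue at full strength by {\it a single estimate valid on the whole plane}. The estimate uses two facts about the distance from the receiver to an LED: it is at least $h$, and it changes no faster than the receiver moves.
\item We refine the estimate to find {\it the best possible bound} on $h$ in terms of the diameter of the array. This refinement plays no part in the short proof.
\end{itemize}

Section \ref{prob} recalls the problem and its origin. Section \ref{results} gives the short proof, followed by the refinement. Section \ref{num} evaluates the bounds on an example, and Section \ref{concl} concludes. The bifurcations at small $h$, which are also discussed in \cite{NM}, are outside our scope.

\section{Problem Setting}
\label{prob}

\subsection{Problem Description}

Fix $n\geq 1$ points ${\bf p}_i=({\bf x}_i,0)\in\mathbb{R}^3$, where ${\bf x}_i\in\mathbb{R}^2$, and let ${\bf p}=({\bf x},h)$ range over the plane at height $h>0$. The Euclidean norm is written $|\cdot|$.

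\begin{prob}
\label{prob-def}
Given $m>0$ and $h>0$, find the points ${\bf x}\in\mathbb{R}^2$ which maximize
\begin{equation*}
f({\bf x},h):=\sum_{i=1}^n d_i^{-m},\qquad
d_i:=|{\bf p}-{\bf p}_i|=\left(|{\bf x}-{\bf x}_i|^2+h^2\right)^{1/2}.
\end{equation*}
\end{prob}

The exponent is restricted to $3<m<4$ in \cite{NM}. We allow every $m>0$.

\subsection{Motivating Example}

Place identical LEDs of Lambertian order $m_l$ at the points ${\bf p}_i$, and a solar cell of area $A$ at ${\bf p}$, parallel to the array. In the model of \cite[Section 2.2]{NM}, the total line-of-sight gain is
\begin{equation*}
\eta_{\rm total}=\frac{(m_l+1)Ah^{m_l+1}}{2\pi}\sum_{i=1}^n d_i^{-(m_l+3)}.
\end{equation*}
For fixed $h$, the best positions of the cell are therefore the solutions of Problem \ref{prob-def} with $m=m_l+3$.

\section{Main Results}
\label{results}

\subsection{A short proof for the scenario of a unique global maximizer}

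The following is \cite[Theorem 3.1]{NM}, with an explicit value of $h_0$.

\begin{thm}
\label{thm-main}
Let $\{{\bf x}_i\}_{i=1}^n$ be any configuration, and let $D>0$ satisfy $|{\bf x}_i-{\bf x}_j|\leq D$ for all $i,j$. Then $f(\cdot,h)$ has exactly one global maximizer for every $h>h_0:=(m+2)D$.
\end{thm}

The strategy is to show that the weighted average
\begin{equation*}
T({\bf x}):=\frac{\sum_i w_i{\bf x}_i}{\sum_i w_i},\qquad w_i:=d_i^{-m-2},
\end{equation*}
fixes every maximizer, but moves more slowly than ${\bf x}$.

\begin{proof}
The function $f(\cdot,h)$ is smooth and positive and tends to $0$ at infinity, so it has a global maximizer. Since $\nabla_{\bf x}f=m\sum_i w_i({\bf x}_i-{\bf x})$, every critical point is a fixed point of $T$.

Let ${\bf x}$ move along any line at unit speed, and let a prime denote the time derivative. From $|d_i'|\leq 1$ and $d_i\geq h$ we get $|w_i'|\leq (m+2)w_i/h$. Also $|{\bf x}_i-T|\leq D$, because ${\bf x}_i-T$ is an average of the vectors ${\bf x}_i-{\bf x}_j$. The quotient rule now gives
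\begin{equation}
\label{key}
T'=\frac{\sum_i w_i'\,({\bf x}_i-T)}{\sum_i w_i},
\qquad\text{hence}\qquad
|T'|\leq\frac{(m+2)D}{h}<1.
\end{equation}
Thus $|T({\bf a})-T({\bf b})|<|{\bf a}-{\bf b}|$ whenever ${\bf a}\neq{\bf b}$, and $T$ cannot have two fixed points.
\end{proof}

\begin{rem}\rm
The proof shows that the maximizer is the only critical point. Localization is unnecessary because \eqref{key} involves ${\bf x}_i-T$, which is bounded on the whole plane, whereas the derivatives of $f$ involve ${\bf x}_i-{\bf x}$, which is not. No sign has to be determined either, since every term in \eqref{key} is bounded in absolute value.
\end{rem}

\subsection{The best bound in terms of the diameter}

The proof of Theorem \ref{thm-main} is complete, and the rest of this section concerns only the size of $h_0$. The value $(m+2)D$ was chosen for brevity. Sakata's argument, applied to Problem \ref{prob-def}, gives the smaller value $\sqrt{m+1}\,D$. The identity in \eqref{key} in fact yields half of the latter, and no smaller value works for all configurations.

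\begin{thm}
\label{thm-sharp}
Let $D$ be as in Theorem \ref{thm-main}, and put $h_\ast:=\frac12\sqrt{m+1}\,D$.
\begin{enumerate}
\item[(i)] If $h>h_\ast$, then $T$ is Lipschitz on $\mathbb{R}^2$ with constant
\begin{equation*}
\lambda:=\frac{(m+2)D^2}{4h^2+D^2}<1.
\end{equation*}
Consequently, $f(\cdot,h)$ has a unique global maximizer ${\bf x}_\ast$, and the iterates of $T$ satisfy $|T^k({\bf x})-{\bf x}_\ast|\leq\lambda^k|{\bf x}-{\bf x}_\ast|$ for all ${\bf x}\in\mathbb{R}^2$ and $k\geq 1$.
\item[(ii)] If $0<h<h_\ast$ and the configuration consists of two points at distance $D$, then $f(\cdot,h)$ has at least two global maximizers.
\end{enumerate}
\end{thm}

Put ${\bf z}_i:=({\bf x}_i-{\bf x})/d_i^2$, so that $\nabla_{\bf x}w_i=(m+2)w_i{\bf z}_i$. We first bound the spread of the vectors ${\bf z}_i$, and then read \eqref{key} as a covariance.

\subsubsection{Step 1 in the proof of Theorem \ref{thm-sharp}}

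\begin{lem}
\label{lem-spread}
If $h\geq D/2$, then $|{\bf z}_i-{\bf z}_j|\leq 4D/(4h^2+D^2)$ for all $i,j$ and all ${\bf x}\in\mathbb{R}^2$.
\end{lem}

\begin{proof}
Let $\ell:=|{\bf x}_i-{\bf x}_j|/2$, so that $\ell\leq D/2\leq h$. The vector ${\bf z}_i$ consists of the first two coordinates of $({\bf p}_i-{\bf p})/d_i^2$. Therefore
\begin{equation*}
|{\bf z}_i-{\bf z}_j|\leq
\left|\frac{{\bf p}_i-{\bf p}}{d_i^2}-\frac{{\bf p}_j-{\bf p}}{d_j^2}\right|
=\frac{|{\bf p}_i-{\bf p}_j|}{d_id_j}=\frac{2\ell}{d_id_j},
\end{equation*}
where the first equality is checked by squaring. Let $s$ be the distance from ${\bf x}$ to the midpoint of ${\bf x}_i$ and ${\bf x}_j$. Then $d_i^2$ and $d_j^2$ are the two numbers $h^2+\ell^2+s^2\pm2\ell s\cos\theta$ for some angle $\theta$, whence
\begin{align*}
d_i^2d_j^2&\geq(h^2+\ell^2+s^2)^2-4\ell^2s^2\\
&=(h^2+\ell^2)^2+s^2(s^2+2h^2-2\ell^2)\geq(h^2+\ell^2)^2.
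\end{align*}
Thus $|{\bf z}_i-{\bf z}_j|\leq2\ell/(h^2+\ell^2)$. The right-hand side increases with $\ell\in[0,h]$, so it is at most its value at $\ell=D/2$.
\end{proof}

\subsubsection{Step 2 in the proof of Theorem \ref{thm-sharp}}

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
(i) Let ${\bf u},{\bf v}\in\mathbb{R}^2$ be unit vectors, and let ${\bf x}$ move with velocity ${\bf v}$. Give the index $i$ the probability $w_i/\sum_jw_j$. Then $T$ is the mean of ${\bf x}_i$, and the identity in \eqref{key} becomes
\begin{equation}
\label{cov}
{\bf u}\cdot T'=(m+2)\,{\rm Cov}({\bf u}\cdot{\bf x}_i,\ {\bf v}\cdot{\bf z}_i).
\end{equation}
We bound the covariance as in Gr\"uss's inequality \cite{Gruss}. A random variable with values in an interval of length $L$ stays within $L/2$ of the midpoint, so its standard deviation is at most $L/2$. Since $h>h_\ast>D/2$, Lemma \ref{lem-spread} and the Cauchy--Schwarz inequality give
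\begin{equation*}
|{\bf u}\cdot T'|\leq(m+2)\cdot\frac D2\cdot\frac{2D}{4h^2+D^2}=\lambda.
\end{equation*}
As ${\bf u}$, ${\bf v}$ and ${\bf x}$ are arbitrary, $T$ is $\lambda$-Lipschitz. The inequality $\lambda<1$ is equivalent to $h>h_\ast$. The remaining claims follow because a global maximizer exists and every maximizer is fixed by $T$.

(ii) Take the two points to be $(\pm D/2,0)$ and write ${\bf x}=(x,y)$. Then
\begin{equation*}
f_{xx}({\bf 0},h)=\frac{2m\,(h_\ast^2-h^2)}{(h^2+D^2/4)^{(m+4)/2}}>0,
\end{equation*}
so a global maximizer ${\bf a}$ cannot be the origin. Since $f(\cdot,h)$ is even, $-{\bf a}$ is a second global maximizer.
\end{proof}

\section{Numerical Illustration}
\label{num}

Consider the example in \cite[Section 4.2]{NM}, where $20$ LEDs are equally spaced on a circle of radius $r=1.2$ m about the origin. Here $D=2.4$ m, and the half-illuminance angle of $70$ degrees corresponds to $m\approx3.646$. Theorem \ref{thm-main} guarantees uniqueness above $h_0\approx13.55$ m, and Theorem \ref{thm-sharp} above $h_\ast\approx2.59$ m.

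The value $h_\ast$ must serve all arrays of diameter $D$, so a particular array may switch at a lower height. For the circle, all weights are equal at the origin, and the mean of ${\bf x}_i{\bf x}_i^{\top}$ is $(r^2/2)I$. By \eqref{cov}, the Jacobian matrix of $T$ at the origin is
\begin{equation*}
\frac{(m+2)r^2}{2(r^2+h^2)}\,I.
\end{equation*}
Hence $T$ stops contracting there at $h=r\sqrt{m/2}\approx1.62$ m. This agrees with the switching distance found numerically in \cite{NM}.

\section{Conclusion}
\label{concl}

The uniqueness theorem of Nguyen and Matsue follows from the single estimate \eqref{key}. When the planes are far apart, the weights $d_i^{-m-2}$ have small relative rates of change, so the corresponding average of the given points has only one fixed point. A finer use of the same identity shows that $\frac12\sqrt{m+1}\,D$ is the least height above which every array of diameter $D$ has a unique global maximizer. Above that height, repeated averaging converges to the maximizer from any starting point.

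\end{document}
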